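# A SHORT PROOF OF THE MINIMAX PROPERTY OF THE ALAM–MITRA ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## Summary

Alam and Mitra modified the James–Stein estimator of a $p$-variate normal mean, $p\ge3$, by means of a parameter $\alpha\ge1$ which protects large components from excessive shrinkage. They showed that their rule is minimax under the sum of squared errors when $\alpha\le p/2$. We obtain this theorem from integration by parts and a single comparison of signs. The proof covers at once a known common variance and one estimated by an independent chi-square variable. A similar comparison shows that the positive-part rule has smaller risk in every component. We also show that the unmodified Alam–Mitra rule is not minimax when $\alpha>p/2$.

*Key words and phrases:* Normal mean, James–Stein estimator, component risk, minimax, positive part.

## 1. Introduction

The estimator of James and Stein [5] improves on the maximum likelihood estimator (MLE) of $p\ge3$ normal means in total risk, but it can estimate an exceptional component badly. Efron and Morris [4] met this difficulty by limiting the distance between the estimate and the MLE. Alam and Mitra [1] proposed instead a smooth rule $\eta$, indexed by $\alpha\ge1$, together with its positive-part version $\eta^+$. Their main theoretical result is that $\eta$ is minimax for $\alpha\le p/2$. They prove it for known variance and state it for unknown variance. They also state, without writing out a proof, that $\eta^+$ improves on $\eta$ in each component.

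The minimax proof in [1], which is the only one known to us, has three steps: an unbiased estimate of the risk, Jensen's inequality for a concave function of the squared observations, and Chebyshev's inequality for two oppositely ordered sequences. Zhou and Hwang [9] and Maruyama [7] also use correlation inequalities, for other rules whose shrinkage factor varies with the component.

We keep the first step and dispense with the other two. When the risk estimate of each component is written as one fraction, the numerators add up to a multiple of $2\alpha-p$, and the positive numerators have the larger denominators. The theorem follows immediately. Comparing a monotone weight with its value at a change of sign is an old device, familiar from proofs of Chebyshev's inequality. Our point is that it applies directly to the risk estimate, so that no concavity argument or intermediate bound is needed.

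The estimators are defined in Section 2. Minimaxity is proved in Section 3 and the improvement by $\eta^+$ in Section 4. The Appendix, on which these proofs do not depend, shows that the bound $p/2$ for $\eta$ cannot be raised. The numerical comparisons of maximum component risk in [1] are not considered here.

## 2. Estimators $\eta$ and $\eta^+$

Throughout, $p\ge3$, $\alpha\ge1$ and $X\sim N_p(\theta,\sigma^2I)$. For an estimator $\delta$ we write

$$R(\delta_i,\theta)=E(\delta_i-\theta_i)^2,\qquad R(\delta,\theta)=\sum_{i=1}^pR(\delta_i,\theta).$$

When $\sigma$ is unknown, minimaxity refers as usual to $R/\sigma^2$. It is classical that the MLE $X$, whose risk is $p\sigma^2$, is minimax (see Lehmann [6]). Hence $\delta$ is minimax if and only if its risk never exceeds $p\sigma^2$.

If $\sigma$ is known, put $V=\sigma^2$. Otherwise put $V=W/(m+2)$, as in [5], where $W\sim\sigma^2\chi^2_m$ is observed independently of $X$ and $m\ge1$. Since $EW=m\sigma^2$ and $EW^2=m(m+2)\sigma^4$, in both cases $V$ is positive, independent of $X$, and satisfies

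$$E(V^2)=\sigma^2E(V).\tag{2.1}$$

Let

$$S=\sum_{j=1}^pX_j^2,\qquad T_i=S+(\alpha-1)X_i^2.$$

The estimators of Alam and Mitra have components

$$\eta_i=\Big(1-\frac{(p-2)V}{T_i}\Big)X_i,\qquad \eta_i^+=\Big(1-\frac{(p-2)V}{T_i}\Big)^+X_i,\tag{2.2}$$

where $a^+=\max(a,0)$. We have $T_i\ge S$ and $T_i\ge\alpha X_i^2$, and $E(1/S)<\infty$ because $p\ge3$. These facts make all the expectations below finite.

## 3. Minimax property of $\eta$

Put $g_i=X_i/T_i$. Then

$$\frac{\partial g_i}{\partial X_i}=\frac{T_i-2\alpha X_i^2}{T_i^2},$$

and both $g_i^2$ and $|\partial g_i/\partial X_i|$ are at most $1/S$. When the other coordinates are fixed and not all zero, $g_i$ is a smooth bounded function of $X_i$ with bounded derivative. Integration by parts therefore gives Stein's identity [8],

$$E[(X_i-\theta_i)g_i]=\sigma^2E(\partial g_i/\partial X_i).$$

Expanding the square of $\eta_i-\theta_i=(X_i-\theta_i)-(p-2)Vg_i$ and using (2.1), we get

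$$R(\eta_i,\theta)-\sigma^2=c\,E\Big[(p-2)g_i^2-2\frac{\partial g_i}{\partial X_i}\Big]=c\,E\,\frac{N_i}{T_i^2},\tag{3.1}$$

where $c=(p-2)E(V^2)>0$ and

$$N_i=(p+2\alpha)X_i^2-2S.$$

Let $T=S+2(\alpha-1)S/(p+2\alpha)$, which is the value of $T_i$ when $N_i=0$ and does not depend on $i$. If $N_i\ge0$ then $T_i\ge T$, and if $N_i\le0$ then $T_i\le T$. In either case

$$\frac{N_i}{T_i^2}\le\frac{N_i}{T^2}.\tag{3.2}$$

Since $\sum_iN_i=(2\alpha-p)S$, summation gives

$$R(\eta,\theta)-p\sigma^2\le c\,(2\alpha-p)\,E\,\frac{S}{T^2}.\tag{3.3}$$

The right side is negative for $\alpha<p/2$. For $\alpha=p/2$ it is zero, but then $\alpha>1$, so (3.2) is strict almost surely and (3.3) is strict. This proves the theorem of Alam and Mitra, with strict inequality.

**THEOREM 3.1.** *Let $p\ge3$ and $1\le\alpha\le p/2$. With $\sigma$ either known or estimated as in Section 2, $R(\eta,\theta)<p\sigma^2$ for all $\theta$ and $\sigma$. In particular, $\eta$ is minimax.*

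The proof also explains the bound $p/2$. For the James–Stein rule $\delta=(1-kV/S)X$, the calculation leading to (3.1) gives

$$R(\delta_i,\theta)-\sigma^2=kE(V^2)\,E\,\frac{(k+4)X_i^2-2S}{S^2}.$$

When $k=p+2\alpha-4$, the numerator is $N_i$. Since $T/S$ is constant, (3.2) shows that $R(\eta_i,\theta)-\sigma^2$ is at most a fixed positive multiple of $R(\delta_i,\theta)-\sigma^2$. The condition $\alpha\le p/2$ is precisely the James–Stein condition $k\le2(p-2)$.

The quantitative bound in [1] can be recovered in the same way. Apply the comparison (3.2) to the numerators $pX_i^2-S=(p+\alpha-1)X_i^2-T_i$, with $T$ replaced by $S+(\alpha-1)S/p$. These numerators add up to zero, so

$$(p+\alpha-1)\sum_i\frac{X_i^2}{T_i^2}\le\sum_i\frac1{T_i}.$$

Since $N_i=(p+4\alpha-2)X_i^2-2T_i$, substitution in (3.1) yields the risk bound (4.4) of [1].

## 4. Dominating property of $\eta^+$

The improvement of the James–Stein rule by its positive part goes back to Baranchik [2]; see also Lehmann ([6], p. 302). Zhou and Hwang ([9], Theorem 4) proved the component-wise version for any shrinkage factor which is even in the corresponding coordinate, by conditioning on that factor and on the other coordinates. We use the same symmetry, but replace the conditioning by the inequality $ue^u\ge u$. Like (3.2), this inequality compares a monotone weight with its value at the change of sign.

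**THEOREM 4.1.** *Let $p\ge3$ and $\alpha\ge1$. With $\sigma$ either known or estimated as in Section 2, $R(\eta_i^+,\theta)<R(\eta_i,\theta)$ for all $\theta$, $\sigma$ and $i$. In particular, $\eta^+$ is minimax for $\alpha\le p/2$.*

**PROOF.** Put $A=((p-2)V/T_i-1)^+$ and $U=\theta_iX_i/\sigma^2$. The variable $AX_i$ is square integrable for every mean vector, since $A|X_i|\le(p-2)V/\sqrt S$. From $\eta_i=\eta_i^+-AX_i$ and $A\eta_i^+=0$ we have

$$R(\eta_i,\theta)-R(\eta_i^+,\theta)=E(A^2X_i^2)+2\sigma^2E(AU).\tag{4.1}$$

The first term is positive, because $A>0$ with positive probability. Let $E_0$ denote expectation when the mean of $X_i$ is changed to zero, the definition of $U$ and all other parameters being unchanged. The ratio of the two densities is $\exp(U-\theta_i^2/(2\sigma^2))$, so

$$e^{\theta_i^2/(2\sigma^2)}E(AU)=E_0(AUe^U)\ge E_0(AU)=0.$$

The last equality holds because $AU$ is odd in $X_i$. Thus (4.1) is positive, and the final assertion follows from Theorem 3.1. ∎

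## Appendix

### Sharpness of the bound $p/2$

Computations reported in [1] suggest that the bound in Theorem 3.1 is close to the best possible. We show that it is exact by examining the risk for large $\theta$, in the spirit of Berger's tail minimaxity [3].

**PROPOSITION A.1.** *In the setting of Section 2, $\eta$ is not minimax if $\alpha>p/2$.*

**PROOF.** Write $D(X)=\sum_iN_i/T_i^2$. The function $D$ is continuous away from the origin and homogeneous of degree $-2$. Hence $|D(y)|\le C\|y\|^{-2}$ for some constant $C$. Fix $\sigma$, let $\mathbf 1=(1,\dots,1)'$, and take $\theta=n\mathbf 1$. Then $Y_n=X/n\sim N_p(\mathbf 1,\sigma^2I/n^2)$, and (3.1) gives

$$n^2\{R(\eta,n\mathbf 1)-p\sigma^2\}=c\,E\,D(Y_n).$$

The point $\mathbf 1$ lies outside the closed unit ball. On that ball $D$ is integrable, because $p\ge3$, and the density of $Y_n$ tends uniformly to zero. Outside the ball $D$ is bounded and continuous, and $Y_n\to\mathbf 1$ in probability. Therefore

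$$\lim_{n\to\infty}n^2\{R(\eta,n\mathbf 1)-p\sigma^2\}=c\,D(\mathbf 1)=\frac{c\,p\,(2\alpha-p)}{(p+\alpha-1)^2}.\tag{A.1}$$

For $\alpha>p/2$ the limit is positive, so the risk exceeds $p\sigma^2$ for all large $n$. ∎

## References

[1] Alam, K. and Mitra, A. (1986). Component risk in multiparameter estimation, *Ann. Inst. Statist. Math.*, **38**, Part A, 399–410.

[2] Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution, Technical Report 51, Department of Statistics, Stanford University.

[3] Berger, J. O. (1976). Tail minimaxity in location vector problems and its applications, *Ann. Statist.*, **4**, 33–50.

[4] Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators—Part II: The empirical Bayes case, *J. Amer. Statist. Ass.*, **67**, 130–139.

[5] James, W. and Stein, C. (1961). Estimation with quadratic loss, *Proc. Fourth Berkeley Symp. Math. Statist. Prob.*, **1**, 361–379.

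[6] Lehmann, E. L. (1983). *Theory of Point Estimation*, Wiley, New York.

[7] Maruyama, Y. (2014). $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity, arXiv:1402.0302.

[8] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

[9] Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis, *Ann. Statist.*, **33**, 101–125.
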